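# TRADING PLANNING TIME FOR DEMONSTRATIONS IN OFF-DYNAMICS SKILL TRANSFER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Masked skill transfer seeks to adapt to a changed environment with few observation-only demonstrations and little computation. We show that these two aims conflict, and we determine the exchange rate between them. An agent knows a tabular source MDP of horizon $H$ whose transitions carry $L$ skill tokens. In the target, up to $k$ unknown tokens are blocked. With running time $2^B$ times a polynomial, the number of demonstrations needed to retain a $1-\varepsilon$ fraction of any demonstrator's success probability is
$$\tilde\Theta\left(\frac1\varepsilon\left(k+\frac{\min\{L,kH\}}{B}\right)\right).$$
The upper bound is unconditional. The lower bound assumes the non-uniform exponential time hypothesis. Already for one blocked token, $O(\log H)$ demonstrations suffice, while polynomial-time agents need $\Omega(H/\log H)$. Pretraining does not remove the barrier: an agent of polynomial size needs $H^{1-o(1)}$ demonstrations even after unlimited training on the source.

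## 1 INTRODUCTION

When a passage closes, some of an agent's skills stop working. Feng et al. (2026) propose Masked Skill Token Training (MSTT) for this situation. A critic is trained in the source environment on random masks over skill tokens. At deployment, the tokens seen in an observation-only demonstration are marked as feasible, and the agent plans with that mask. Their analysis bounds the error of masked Bellman updates once a suitable mask is given.

This leaves the motivating question open: *how many demonstrations does transfer require, and can source training make few demonstrations enough?* In a deterministic environment, one demonstration can simply be replayed. In a stochastic environment, the agent will meet situations that no demonstration covers, and must decide which untested skills to risk.

We answer the question up to logarithmic factors for tabular sources. The difficulty comes from *skill reuse*. Using one untested skill a hundred times is no riskier than using it once, whereas using a hundred different untested skills is much riskier. Telling these plans apart requires remembering which skills have been tried. A planner can remember $b$ skills at a cost exponential in $b$, and this divides its need for demonstrations by about $b$. Under a standard complexity assumption, nothing does substantially better.

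Our contributions are the following:

- We give a planner that trades computation for demonstrations, for arbitrary stochastic dynamics and arbitrary demonstrators (Theorem 1).
- We prove a matching lower bound across time budgets. It holds even if the demonstrator never fails and its actions are revealed (Theorem 2).
- We show that nearly the same bound applies to the *size* of a pretrained agent, however long it is trained (Theorem 3).

## 2 RELATED WORKS

**Transfer under Blocked Dynamics.** Our sink-state model and shared skill tokens come from Feng et al. (2026). Restricting an agent to what observations have shown to be safe also underlies Ainsworth et al. (2019). Reboul et al. (2026) learn an unknown mask through interaction with the target. Goel et al. (2026) allow arbitrary shifts, given a policy class and the option to stop. We use no target interaction and no policy class.

**Sample Complexity of Imitation.** Rajaraman et al. (2020) give tabular rates that grow with the number of states, and Foster et al. (2024) give horizon-free rates in terms of a policy class. Syed & Schapire (2007) and Joshi et al. (2025) obtain rates logarithmic in the number of reward features or hypotheses. The unlimited-time end of our curve is in this spirit, and our planner adopts the game formulation of Syed & Schapire. Our lower bound applies even when there are only $L$ possible targets.

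**Computational-Statistical Trade-offs.** Such trade-offs go back to Decatur et al. (2000). Kane et al. (2022) prove a gap for RL with linear function approximation. Two recent results are closest to ours. Rohatgi et al. (2025) trade computation against the approximation factor in misspecified imitation learning. Blanc et al. (2025) construct concept classes with sharp trade-offs under worst-case assumptions. Our problem has a known tabular model and no misspecification. The bounds match along the whole curve, and the barrier survives unlimited preprocessing.

**Proof Techniques.** Paying once per label is already hard for paths (Hassin et al., 2007). Our reductions use split formulas and fingerprints as in distributed PCPs (Abboud et al., 2017; Karthik et al., 2019), dispersers for gap amplification (Umans, 1999), the covering argument of Adleman (1978), and low-degree extensions (Babai et al., 1991).

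## 3 SKILL-LEVEL TRANSFER WITH UNKNOWN FEASIBILITY

**Source MDP.** A source $\mathcal M$ has finite state and action sets, a rational transition table, a start state and a goal state. An episode ends at the goal or after $H$ steps. Each transition $(s,s')$ carries at most one token from $[L]$, and a token may label many transitions. We write $T(\tau)$ for the set of tokens crossed by a trajectory $\tau$. The size $|\mathcal M|$ is the length of these tables, with $H$ and $L$ written in unary. Policies may be randomized and history-dependent.

**Blocked Targets.** A target is specified by $F\subseteq[L]$ with $|F|\le k$, where $1\le k\le L$. Transitions whose token lies in $F$ are redirected to a sink. The success probability of a policy is therefore
$$V_F(\pi)=\Pr_\pi\big[\tau\text{ reaches the goal and }T(\tau)\cap F=\emptyset\big],$$
where $\tau$ is generated in the source. For known $F$, dynamic programming maximizes $V_F$ in polynomial time.

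**Demonstrations.** An unknown policy $\pi^\circ$ has $v=V_F(\pi^\circ)>0$. A demonstration is its state sequence, conditioned on success. The agent receives $\mathcal M$, $k$ and $N\ge1$ independent demonstrations, and then plays one target episode. It is *$\varepsilon$-competitive* on $\mathcal M$ if, for every $F$ and $\pi^\circ$, it succeeds with probability at least $(1-\varepsilon)v$, averaged over the demonstrations.

**Computation.** An agent has *time budget* $B$ if its total running time is at most $2^B(|\mathcal M|+N)^C$ for a constant $C$. Throughout, $D=\min\{L,kH\}$.

## 4 PLANNING WITH A SKILL CACHE

### 4.1 PRICING UNTESTED SKILLS

Let $U$ be the set of tokens seen in the demonstrations. Then $U\cap F=\emptyset$.

A *caching policy* maintains a set of at most $b$ tokens, initially empty. A crossing is *charged* if its token is neither in $U$ nor in the cache. After a charged crossing, the policy may add that token to the cache if there is room.

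Let $\mathbf n_z$ count the charged crossings of token $z$. For prices $\lambda\ge0$, define
$$G(\pi,\lambda)=\mathbb E_\pi\big[\mathbf 1\{\text{goal}\}\,(1-\langle\lambda,\mathbf n\rangle)_+\big].$$
The planner plays against prices in $\Lambda=\{\lambda\in[0,1]^L:\sum_z\lambda_z\le k\}$. We write $\lceil\lambda\rceil$ for $\lambda$ rounded up coordinatewise to multiples of $1/(NH)$.

---

**Algorithm 1** Cached Skill Planning

**Require:** source $\mathcal M$, bound $k$, $N$ demonstrations, cache size $b$

1. Set $\lambda_1=0$, $J=kN^4H^4$ and $\zeta=1/(N^3H^4)$.
2. For $j=1,\dots,J$:
   - Compute a caching policy $\pi_j$ maximizing $G(\cdot,\lceil\lambda_j\rceil)$, with value $G_j$.
   - Let $A_j$ be the event that the goal is reached with $\langle\lceil\lambda_j\rceil,\mathbf n\rangle<1$.
   - Set $g_j=\mathbb E_{\pi_j}[\mathbf n\,\mathbf 1_{A_j}]/G_j$, or $g_j=0$ if $G_j=0$.
   - Let $\lambda_{j+1}$ be the Euclidean projection of $\lambda_j+\zeta g_j$ onto $\Lambda$.
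3. **Return** the policy $\hat\pi$ that follows a uniformly random $\pi_j$.

---

### 4.2 TRANSFER GUARANTEE

**Theorem 1.** *For every integer $b\ge0$, Algorithm 1 runs in time $(L+1)^b\,\mathrm{poly}(|\mathcal M|,N)$. For every target and every demonstrator,*
$$\mathbb E\,V_F(\hat\pi)\ \ge\ \left[1-\Big(k+\frac{D}{b+1}\Big)\frac{\ln(NH)+3}{N}\right]v .$$

Taking $b=\lfloor B/\log_2(L+1)\rfloor$ shows that $\tilde O((k+D/B)/\varepsilon)$ demonstrations suffice with time budget $B$. Here $\tilde O$ hides logarithms of $L$, $H$ and $1/\varepsilon$. Taking $b=H$ gives $O((k/\varepsilon)\log(2kH/\varepsilon))$. All proofs are in Appendix A.

## 5 LIMITS OF EFFICIENT TRANSFER

### 5.1 SETUP

We assume the **non-uniform exponential time hypothesis (ETH)**: there is $a>0$ such that, for infinitely many $m$, satisfiability of 3-CNF formulas with $m$ clauses has no Boolean circuit of size $2^{am}$. By the sparsification lemma (Impagliazzo et al., 2001), this is equivalent to the version that counts variables.

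In this section, $H,L,k,N$ and $1/\varepsilon$ are functions of an integer $h\to\infty$. They are all at most $h^C$ for a fixed constant $C$, and they satisfy $H\ge h$ and $L\ge kh$. The case of interest is $h=\lfloor D/k\rfloor$.

### 5.2 RESULTS

**Can a better planner use fewer demonstrations?** It can save only logarithmic factors.

**Theorem 2.** *Assume non-uniform ETH, and let $\varepsilon\le\varepsilon_0$ for a constant $\varepsilon_0<1$. Let $B(h)$ be nondecreasing, with $B(h+1)\le2B(h)$ for large $h$ and $\log_2h\le B(h)=o(h)$. If*
$$N=o\Big(\frac{kh}{\varepsilon B}\Big),$$
*then every agent with time budget $B$ fails to be $\varepsilon$-competitive on some source with these parameters, for infinitely many $h$. This holds even for demonstrators with $v=1$ whose actions are revealed.*

For $\varepsilon\le1/4$, every agent also needs $N\ge k/(8\varepsilon)$, regardless of its running time (Lemma 3). Together with Theorem 1, these bounds give the rate $\tilde\Theta((k+D/B)/\varepsilon)$.

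**Can the computation be moved into pretraining?** This is the strategy of MSTT. We model a *pretrained agent* for $\mathcal M$ as any Boolean circuit that maps the demonstrations, the current history and a random seed to the next action. The circuit may depend on $\mathcal M$ arbitrarily. This covers finite-precision critics, encoders and trajectory generators, together with a bounded deployment procedure.

**Theorem 3.** *Assume non-uniform ETH. Fix $\beta,\delta>0$ with $\beta+\delta<1$. Let $\varepsilon\le1/50$ and*
$$N\le kh^{1-\beta-\delta}/\varepsilon .$$
*For infinitely many $h$, there is a source $\mathcal M$ with these parameters on which no pretrained agent of size $2^{h^\beta}|\mathcal M|^C$ is $\varepsilon$-competitive.*

By Theorem 1, the exponent $1-\beta$ is optimal. Table 1 summarizes the simplest case.

Table 1: Demonstrations needed for $k=1$, $L=H$ and small constant $\varepsilon$. Lower bounds hold for infinitely many $H$.

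| Resources | Sufficient | Necessary |
|---|---|---|
| Polynomial time | $O(H)$ | $\Omega(H/\log H)$ |
| Time budget $B$ | $O((H/B)\log^2H)$ | $\Omega(H/B)$ |
| Any pretraining, size $2^{H^\beta}\cdot\mathrm{poly}$ | $\tilde O(H^{1-\beta})$ | $H^{1-\beta-o(1)}$ |
| Unlimited | $O(\log H)$ | – |

**How good is masking every unseen token?** Exact planning with this mask is an idealized form of MSTT. It is $\varepsilon$-competitive once $N\ge L/\varepsilon$ (see the remark after Lemma 1). When $L\le kH$, Theorem 2 shows that no polynomial-time method improves on it by more than a logarithmic factor in the worst case. Yet for one blocked token, exponentially fewer demonstrations contain enough information.

## 6 CONCLUSION AND FUTURE WORK

In transfer under blocked skills, the number of demonstrations times the logarithm of the computation is of order $\min\{L,kH\}/\varepsilon$, up to logarithms, until the statistical floor $k/\varepsilon$ is reached. Pretraining leaves the exponent unchanged.

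These are worst-case results, and they do not conflict with one-shot success on structured benchmarks. Our planner also assumes an exact source model. The lower bounds rely on tokens shared by many transitions, and we do not know whether they persist when each token labels a single transition.

## REFERENCES

A. Abboud, A. Rubinstein, R. Williams. Distributed PCP theorems for hardness of approximation in P. FOCS, 2017.

L. Adleman. Two theorems on random polynomial time. FOCS, 1978.

S. Ainsworth, M. Barnes, S. Srinivasa. Mo' states mo' problems: Emergency stop mechanisms from observation. arXiv:1912.01649, 2019.

L. Babai, L. Fortnow, L. Levin, M. Szegedy. Checking computations in polylogarithmic time. STOC, 1991.

G. Blanc, C. Koch, C. Strassle, L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222, 2025.

S. Decatur, O. Goldreich, D. Ron. Computational sample complexity. SIAM J. Comput., 2000.

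Z. Feng, H. Yin, Y.-S. Ong, H. Soh. Masked skill token training for hierarchical off-dynamics transfer. 2026.

D. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007, 2024.

S. Goel, J. Pei, J. Wang. Learning when to stop: Selective imitation learning under arbitrary dynamics shift. arXiv:2605.09183, 2026.

R. Hassin, J. Monnot, D. Segev. Approximation algorithms and hardness results for labeled connectivity problems. J. Comb. Optim., 2007.

R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? J. Comput. Syst. Sci., 2001.

N. Joshi, G. Li, S. Bhandari, S. Kasiviswanathan, C. Ma, N. Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.

D. Kane, S. Liu, S. Lovett, G. Mahajan. Computational-statistical gap in reinforcement learning. COLT, 2022.

Karthik C. S., B. Laekhanukit, P. Manurangsi. On the parameterized complexity of approximating dominating set. J. ACM, 2019.

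N. Rajaraman, L. Yang, J. Jiao, K. Ramchandran. Toward the fundamental limits of imitation learning. arXiv:2009.05990, 2020.

S. Reboul, L. Croissant, H. Halconruy. Confessions of a masked MDP. arXiv:2610.28360, 2026.

D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy, D. Foster. Computational-statistical tradeoffs at the next-token prediction barrier. COLT, 2025.

U. Syed, R. Schapire. A game-theoretic approach to apprenticeship learning. NeurIPS, 2007.

C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. FOCS, 1999.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

APPENDIX

## A THEORETICAL ANALYSIS

### A.1 NOTATIONS

Let $q_z$ be the probability that a demonstration crosses token $z$, so that $\sum_zq_z\le H$. Define
$$u=\sum_{z\notin U}q_z,\qquad u_k=\max_{\lambda\in\Lambda}\sum_{z\notin U}\lambda_zq_z,$$
$$e_U=\min\Big\{\Big(1+\frac H{b+1}\Big)u_k,\ \ u_k+\frac u{b+1}\Big\}.$$

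### A.2 PROOF OF THEOREM 1

**Lemma 1.** *$\mathbb Eu\le L/N$ and $\mathbb Eu_k\le k(\ln(NH)+1)/N$.*

*Proof.* Token $z$ is unseen with probability at most $e^{-Nq_z}$. The first bound follows from $qe^{-Nq}\le1/N$. For the second, put $q_0=\ln(NH)/N$. Then
$$u_k\le kq_0+\sum_{z\notin U:\,q_z>q_0}q_z,$$
and the last sum has expectation at most $He^{-Nq_0}=1/N$. ∎

*Remark.* The demonstrator reaches the goal using only tokens of $U$ with probability at least $(1-u)v$. The optimal policy that masks all unseen tokens therefore has expected target value at least $(1-L/N)v$.

**Lemma 2.** *For every $U$, some caching policy $\pi^+$ satisfies $G(\pi^+,\lceil\lambda\rceil)\ge(1-e_U-1/N)v$ for all $\lambda\in\Lambda$.*

*Proof.* Let $\pi^+$ choose its actions as $\pi^\circ$ does. Since $\|\mathbf n\|_1\le H$, rounding adds at most $1/N$ to $\langle\lambda,\mathbf n\rangle$. Restricting the expectation to successful target episodes gives
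$$G(\pi^+,\lceil\lambda\rceil)\ge v\Big(\mathbb E_\tau\big[(1-\langle\lambda,\mathbf n\rangle)_+\big]-\frac1N\Big),\tag{1}$$
where $\tau$ is a fresh demonstration. We consider two caching rules.

The first caches an unseen token at its $\mu$-th crossing, where $\mu=\lfloor H/(b+1)\rfloor+1$. As $(b+1)\mu>H$, the cache never overflows. Hence $\mathbf n_z\le\mu\,\mathbf 1\{z\in T(\tau)\setminus U\}$, and the expectation in (1) is at least $1-\mu u_k$.

The second caches an unseen token at its first crossing, as long as there is room. If $|T(\tau)\setminus U|\le b$, each token is charged at most once. So, in all cases,
$$(1-\langle\lambda,\mathbf n\rangle)_+\ge1-\sum_{z\in T(\tau)\setminus U}\lambda_z-\mathbf 1\{|T(\tau)\setminus U|\ge b+1\}.$$
By Markov's inequality, the expectation is at least $1-u_k-u/(b+1)$. We use whichever rule gives the better bound. ∎

*Proof of Theorem 1.* Fix $U$ and put $v'=(1-e_U-1/N)v$. Suppose first that $v'>0$. By Lemma 2, $G_j\ge v'$ for every $j$.

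The first crossing of a blocked token is always charged, because $F\cap U=\emptyset$. Using also $\lceil\lambda_j\rceil\ge\lambda_j$, we have
$$\mathbf 1\{T(\tau)\cap F=\emptyset\}\ge1-\langle\mathbf 1_F,\mathbf n\rangle\ge\big(1-\langle\lceil\lambda_j\rceil,\mathbf n\rangle\big)-\langle\mathbf 1_F-\lambda_j,\mathbf n\rangle .$$
Multiply by $\mathbf 1_{A_j}$, take expectations under $\pi_j$, and divide by $G_j$. This yields
$$\frac{V_F(\pi_j)}{v'}\ge\frac{V_F(\pi_j)}{G_j}\ge1-\langle g_j,\mathbf 1_F-\lambda_j\rangle .\tag{2}$$

On $A_j$, the number $1-\langle\lceil\lambda_j\rceil,\mathbf n\rangle$ is a positive multiple of $1/(NH)$. Thus $G_j\ge\Pr[A_j]/(NH)$, and $\|g_j\|_2\le\|g_j\|_1\le NH^2$.

We now apply the analysis of online gradient ascent (Zinkevich, 2003). Since $\mathbf 1_F\in\Lambda$ and projection is nonexpansive,
$$\|\lambda_{j+1}-\mathbf 1_F\|_2^2\le\|\lambda_j-\mathbf 1_F\|_2^2-2\zeta\langle g_j,\mathbf 1_F-\lambda_j\rangle+\zeta^2N^2H^4 .$$
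Summing over $j$ gives
$$\sum_j\langle g_j,\mathbf 1_F-\lambda_j\rangle\le\frac k{2\zeta}+\frac{\zeta JN^2H^4}2=\frac JN .$$
Averaging (2), we obtain $V_F(\hat\pi)\ge(1-1/N)v'\ge(1-e_U-2/N)v$. The final bound is trivial when $v'\le0$. Lemma 1 gives
$$\mathbb Ee_U\le\Big(k+\frac D{b+1}\Big)\frac{\ln(NH)+1}N,$$
which proves the guarantee.

For the running time, augment the state with the time step, the cache and the accumulated price capped at 1. There are at most $(L+1)^b$ caches and $NH+1$ price levels. Backward induction finds $\pi_j$, $G_j$, and the probability of $A_j$ from each augmented state. A forward pass then finds $g_j$. These quantities depend only on the rounded prices, so they have polynomial bit length. Each projection adds polynomially many bits to a common denominator of $\lambda_j$. ∎

### A.3 A COMMON REDUCTION

We first record the statistical floor.

**Lemma 3.** *If $H\ge3$, $L\ge2k$ and $\varepsilon\le1/4$, there is a source on which every $\varepsilon$-competitive agent needs $N\ge k/(8\varepsilon)$.*

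*Proof.* With probability $4\varepsilon$ the episode enters one of $k$ forks, chosen uniformly. Otherwise it moves to the goal. Each fork has two doors to the goal, each with its own token. Block one door per fork, independently and uniformly, and let the demonstrator take the other.

A given fork is absent from the demonstrations with probability at least $1-4\varepsilon N/k$. So the agent fails with probability at least $2\varepsilon(1-4\varepsilon N/k)$, and this must be at most $\varepsilon$. ∎

The next lemma is a standard disperser construction.

**Lemma 4.** *Let $n\ge2$, $Q\ge1$, $\eta\in(0,1)$ and $w=\lceil(2/\eta)\ln n\rceil$. There are words $x^1,\dots,x^n\in\mathbb Z_Q^w$ such that, for every set $S$ of at least $2Q/\eta$ indices, the pairs $\{(j,x^i_j):i\in S,\ j\in[w]\}$ cover more than a $1-\eta$ fraction of $[w]\times\mathbb Z_Q$.*

*Proof.* Choose the words independently and uniformly, and put $r=\lceil2Q/\eta\rceil$. Fix a set of pairs of density at most $1-\eta$. By the AM–GM inequality, it contains all pairs of a random word with probability at most $(1-\eta)^w$. A union bound shows that the construction fails with probability at most
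$$2^{wQ}n^re^{-\eta wr}\le2^{wQ}e^{-\eta wr/2}\le(2/e)^{wQ}<1.\qquad∎$$

**Formulas.** Consider a formula with $m$ clauses of three literals each. Number the literal occurrences $1,\dots,3m$. Let $\mathrm{next}$ be the permutation that cycles through the occurrences of each variable. Split the clauses into $t$ groups of size at most $\lceil m/t\rceil$. The *description* $\Delta_i$ of group $i$ lists the sign and $\mathrm{next}(o)$ of each occurrence $o$ in that group.

An *item* is a pair $(i,a)$, where $a$ assigns a truth value $a_o$ to the variable at each occurrence $o$ in group $i$. It is *admissible* for $\Delta_i$ if it satisfies every clause of that group. There are at most $n=t\,8^{\lceil m/t\rceil}$ items. Define
$$y_{\Delta_i,a}(X)=\sum_{o\text{ in group }i}a_o\big(X^{o-1}+X^{\mathrm{next}(o)-1}\big)\in\mathbb F_2[X].$$
Take one item per group and add their polynomials. The coefficient of $X^{\mathrm{next}(o)-1}$ in the sum is $a_o+a_{\mathrm{next}(o)}$. Hence admissible items have zero sum exactly when they spell out a satisfying assignment.

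**The Source.** The parameters are integers $t$, $R$ and $Q>t$, numbers $\eta\in(0,1)$ and $p\in(0,1]$, and satisfiable formulas $\psi_{\kappa,c}$ for $\kappa\in[k]$ and $c\in[Q]$. Give each item a word from Lemma 4. Let $\mathbb K$ be the smallest field of characteristic two with $|\mathbb K|\ge m^2R^{t+1}$. An episode runs as follows.

1. With probability $1-p$, it moves to the goal. Otherwise it enters a uniform *zone* $\kappa\in[k]$ and *context* $c\in[Q]$.
2. The agent chooses a shift $s\in\mathbb Z_Q$.
3. There are $R$ rounds. Each begins with a fresh uniform $\alpha\in\mathbb K$ and a running sum $\sigma=0$. Then, for $i=1,\dots,t$:
   - the agent chooses an item $(i,a)$ admissible for the description $\Delta_i$ of $\psi_{\kappa,c}$;
   - it crosses the *route tokens* $(\kappa,j,x^{(i,a)}_j+s)$ for $j=1,\dots,w$;
   - the value $y_{\Delta_i,a}(\alpha)$ is added to $\sigma$.
4. An illegal action, or a round ending with $\sigma\ne0$, leads to a dead end. After $R$ completed rounds, the episode reaches the goal.

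The state stores $\kappa,c,s,\alpha,\sigma$, the current item and the counters. It does not store earlier items.

**Targets and Demonstrator.** Independently in each zone, block one token $z_\kappa$ drawn from a distribution $\nu_\kappa$. For now, $\nu_\kappa$ is uniform on the zone's route tokens.

The demonstrator plays the same $t$ items in every round, taken from the lexicographically first satisfying assignment. It chooses its shift uniformly among those that avoid $z_\kappa$. At most $t$ shifts are excluded, so $v=1$. Its actions can be read from its states.

Fix constants $0<\varepsilon_0<\theta<1$ with $\varepsilon\le\varepsilon_0$, and set $p=1/\lfloor\varepsilon_0/\varepsilon\rfloor$. Then $\varepsilon/\varepsilon_0\le p\le2\varepsilon/\varepsilon_0$.

Call a source episode in zone $\kappa$ *frugal* if it reaches the goal and the tokens it crosses have $\nu_\kappa$-mass at most $\theta$. Call a round *stale* if all its items were played in earlier rounds and it uses the true descriptions. The second condition is automatic here and will matter in Section A.5.

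**Lemma 5.** *Suppose that, for all large $m$ and every choice of satisfiable formulas:*

1. *every frugal episode contains a stale round;*
2. *$Npt/(kQ)=o(1)$;*
3. *a fixed agent is $\varepsilon$-competitive on the source;*
4. *one circuit of size $Z$ simulates that agent's source episode, given the formulas, the random choices, and the zones, contexts, shifts and items of the demonstrations.*

*Then 3-SAT with $m$ clauses has circuits of size $Z\cdot\mathrm{poly}(m)$ for all large $m$.*

*Proof.* Fix the formulas and draw the blocked tokens. Conditioned on entering a zone, the agent fails with probability at most $\varepsilon/p\le\varepsilon_0$. We work under this conditioning, and let $(\kappa,c)$ be the zone and context of its episode.

*Hiding the blocked token.* Modify the experiment so that the demonstrations in zone $\kappa$ use uniform shifts. Each demonstration enters that zone with probability $p/k$, and the law of its shift changes by at most $t/Q$ in total variation. The whole experiment therefore changes by at most $Npt/(kQ)=o(1)$.

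In the modified experiment, $z_\kappa$ is independent of the demonstrations, and hence of the agent's episode in the source. Given an episode that is not frugal, the probability of target success is at most $1-\theta$. It follows that
$$\Pr[\text{frugal}]\ge\theta-\varepsilon_0-o(1).$$

*Extracting an assignment.* Before a round begins, the items already played form at most $R^t$ tuples with one item per group. Under the true descriptions, each tuple has a polynomial sum of degree less than $3m$. If that sum is nonzero, it vanishes at the fresh $\alpha$ with probability at most $3m/|\mathbb K|$.

A union bound over tuples and rounds gives probability at most $3mR^{t+1}/|\mathbb K|\le3/m$. Outside this event, every completed stale round spells out a satisfying assignment of $\psi_{\kappa,c}$.

Moreover, some demonstration visits $(\kappa,c)$ with probability at most $Np/(kQ)=o(1)$. Put $\rho=(\theta-\varepsilon_0)/2$. For large $m$, with probability at least $\rho$, no demonstration visits $(\kappa,c)$ and the agent's episode contains a satisfying assignment of $\psi_{\kappa,c}$.

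*Covering all formulas.* Let $Y$ be any nonempty set of satisfiable formulas, and draw the $kQ$ formulas independently and uniformly from $Y$. Condition on $(\kappa,c)$ and on the zones and contexts of the demonstrations. When $(\kappa,c)$ is unvisited, $\psi_{\kappa,c}$ is independent of the other formulas, of the demonstrations' shifts and items, and of the random choices in the episode.

By averaging, we can fix all of these so that the circuit, with $\psi_{\kappa,c}$ as its only input, finds satisfying assignments for a $\rho$ fraction of $Y$.

Start with $Y$ equal to the set of all satisfiable formulas, and repeat on those left unsolved. There are $2^{O(m\log m)}$ formulas, so $O(m\log m)$ circuits cover them all. The final circuit runs each of these and accepts if some round contains a valid satisfying assignment. ∎

### A.4 PROOF OF THEOREM 2

Suppose that an agent with time budget $B$ is $\varepsilon$-competitive on all sources with the given parameters, for all large $h$. Put $\eta=(1-\varepsilon_0)/2$ and $\theta=1-\eta>\varepsilon_0$, and fix a large constant $t$.

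Given $m$, let $h$ be the largest integer with $B(h)\le m/t^2$. For large $m$, the assumptions on $B$ give
$$\frac m{2t^2}<B(h)\le\frac m{t^2},\qquad h\le2^{m/t^2}.$$
The word length is $w=\Theta(m/t)$. Set
$$R=\lfloor h/(4tw)\rfloor,\qquad Q=\lfloor\eta R/2\rfloor .$$
Both are $\Theta(h/B)$, with constants depending on $t$ and $\eta$, so both tend to infinity. An episode takes at most $3twR+3\le h\le H$ steps, and the source uses $kwQ\le kh\le L$ tokens.

We check the conditions of Lemma 5. An episode that reaches the goal without a stale round plays at least $R\ge2Q/\eta$ distinct items, all with the same shift. By Lemma 4, it crosses more than a $\theta$ fraction of the zone's route tokens. This proves condition 1. Condition 2 holds because $Npt/(kQ)=O(N\varepsilon B/(kh))=o(1)$. Condition 3 is our supposition.

For condition 4, we have
$$n=2^{O(m/t)},\qquad|\mathbb K|\le2m^2h^{t+1}=2^{O(m/t)}.$$
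The remaining parameters are at most $h^C$ or polynomial in $m$. So the source can be written down, and the agent simulated, by a circuit of size $Z=2^{O(m/t)}$. For large $m$, the constant in this exponent does not depend on $t$.

Lemma 5 now gives circuits of size $2^{O(m/t)}$ for 3-SAT, for all large $m$. Since $t$ is arbitrary, this contradicts non-uniform ETH. ∎

### A.5 PROOF OF THEOREM 3

The previous source contains the formulas, so unlimited pretraining could solve them. We now remove them from the source and encode them in the tokens that the demonstrator uses.

**Parameters.** Put $\gamma=\delta/20$, $\eta=1/2$, $\theta=1/40$ and $\varepsilon_0=1/50$. Given $m$, set
$$h=\lfloor m^{(1-\gamma)/\beta}\rfloor,\qquad t=\lceil m^{2\gamma}\rceil,\qquad Q=\lceil m^{3\gamma}h^{1-\beta-\delta}\rceil .$$
Let $\mathbb F$ be a field whose size $f$ is a power of two in $[m^\gamma,2m^\gamma)$. Let $r$ be the least integer with $m^{\gamma(r-1)}\ge tQ$. Then $r=O(1)$ and $f^r=O(m^{4\gamma}Q)$.

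Each point of $\mathbb F^r$ lies on $Q'=(f^r-1)/(f-1)$ lines. Fix one direction vector for each of these $Q'$ directions. The number of rounds is
$$R=4Q+4tQ'=O(m^{5\gamma}Q).$$
Apply Lemma 4 with $R$ words and alphabet size $Q'$. This assigns $O(\log m)$ directions to each round, so that any $4Q'$ rounds together use more than half of all directions.

**Encoding the Formulas.** Choose $I\subset\mathbb F$ with $|I|=\lfloor f/(2r)\rfloor$. For large $m$ we have $|I|^r\ge tQ$, so we can fix distinct points $\xi_{c,i}\in I^r$ for $c\in[Q]$ and $i\in[t]$.

Write descriptions as vectors in $\mathbb F^d$, where $d\log f=O((m/t)\log m)$. For each zone, interpolation on $I^r$ gives a polynomial map $P_\kappa:\mathbb F^r\to\mathbb F^d$ of total degree less than $f/2$ such that
$$P_\kappa(\xi_{c,i})=\text{the description of group }i\text{ of }\psi_{\kappa,c}.$$
We set its remaining values on $I^r$ to zero.

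By the Gilbert–Varshamov bound, there is a code $E:\mathbb F^d\to\{0,1\}^\ell$ with minimum distance at least $\ell/4$ and $\ell=O((m/t)\log m)$. Add *audit tokens* $(\kappa,\xi,j,e)$ for $\xi\in\mathbb F^r$, $j\in[\ell]$ and $e\in\{0,1\}$. Call such a token *false* if $e\ne E(P_\kappa(\xi))_j$. Each zone has exactly $f^r\ell$ false tokens.

**The Modified Source.** Whenever the agent chooses an item for group $i$, it also claims a description $\Delta$ for that group. The source uses $\Delta$ to test admissibility and to update $\sigma$.

Then, for each direction $\omega$ assigned to the round, the agent names a polynomial map $\varphi:\mathbb F\to\mathbb F^d$ of degree less than $f/2$ with $\varphi(0)=\Delta$. It crosses the tokens
$$\big(\kappa,\ \xi_{c,i}+\chi\omega,\ j,\ E(\varphi(\chi))_j\big),\qquad\chi\in\mathbb F\setminus\{0\},\ j\in[\ell].$$
The state additionally stores the current $\Delta$ and $\varphi$. This source does not depend on the formulas.

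The distribution $\nu_\kappa$ now puts half of its mass uniformly on the zone's route tokens and half uniformly on its false tokens. The demonstrator claims the true descriptions and names the true restrictions of $P_\kappa$ to the lines. It never crosses a false token, so again $v=1$.

The proof of Lemma 5 applies unchanged. In particular, $\nu_\kappa$ depends only on the formulas of zone $\kappa$. The shifts in the modified experiment therefore remain independent of the formula being tested.

**Horizon and Size.** A round takes $O(t(w+f\ell\log m))=O(m^{1+\gamma}\log^2m)$ steps. Since $h^\beta=\Theta(m^{1-\gamma})$, an episode takes
$$O\big(m^{1+9\gamma}h^{1-\beta-\delta}\log^2m\big)=h\cdot O\big(m^{10\gamma}h^{-\delta}\log^2m\big)=o(h)$$
steps. The last equality uses $10\gamma=\delta/2<\delta(1-\gamma)/\beta$. The number of tokens per zone, $wQ+2f^r\ell$, satisfies the same bound. So the source fits within horizon $H$ and vocabulary size $L$.

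A state or an action is described by
$$O(f\ell+t\log m)=O\big((m^{1-\gamma}+m^{2\gamma})\log m\big)=o(m)$$
bits. Hence $|\mathcal M|=2^{o(m)}$.

**Frugal Episodes Contain a Stale Round.** Consider an episode that reaches the goal. If it plays $4Q$ distinct items, then by Lemma 4 it crosses route tokens of $\nu_\kappa$-mass more than $1/4$.

Suppose instead that it claims a wrong description of some fixed group $i$ in $4Q'$ rounds. These rounds use more than $Q'/2$ lines through $\xi_{c,i}$. On each such line, the named map differs at zero from the restriction of $P_\kappa$. Both have degree less than $f/2$, so they differ at $f/2$ or more nonzero arguments.

Each of these arguments contributes at least $\ell/4$ false tokens. The lines meet only at $\xi_{c,i}$, so the episode crosses at least
$$\frac{Q'}2\cdot\frac f2\cdot\frac\ell4\ \ge\ \frac{f^r\ell}{16}$$
distinct false tokens. Their $\nu_\kappa$-mass is at least $1/32>\theta$.

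A frugal episode therefore has fewer than $4Q$ rounds with a new item, and fewer than $4tQ'$ rounds with a wrong description. As $R=4Q+4tQ'$, some round is stale. This is condition 1 of Lemma 5. Condition 2 holds because $Npt/(kQ)=O(m^{-\gamma})$.

**Conclusion.** Suppose the theorem is false. Then, for all large $m$, this source has an $\varepsilon$-competitive pretrained agent of size $2^{h^\beta}|\mathcal M|^C=2^{o(m)}$. The source is independent of the formulas, so we can hard-wire this one agent.

Given the formulas and the other inputs listed in Lemma 5, a circuit can interpolate the maps $P_\kappa$, write out the demonstrations, and run the agent for $H$ steps. Its size is $Z=2^{o(m)}$. Lemma 5 then gives circuits of size $2^{o(m)}$ for 3-SAT, contradicting non-uniform ETH. ∎
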